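\documentclass[preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath}
\RequirePackage[numbers]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{On a short construction of objective consistent estimates from
subjective ones in a non-locally-compact Polish group admitting an
invariant metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{On a short construction of objective estimates}

\begin{abstract}
Let $G$ be a non-locally-compact Polish group with a two-sided invariant
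metric. Kintsurashvili, Kiria and Pantsulaia (2015) showed that a statistical
structure on $G$ with continuum many parameters has an objective consistent
estimate if it has a consistent estimate which is constant on a prevalent set.
Their proof rests on Solecki's theorem on disjoint non-shy sets, Dougherty's
theorem that $\sigma$-compact sets are shy, and Ulam's tightness theorem. We
give a short self-contained proof which uses none of these three theorems. We
construct one Borel statistic $\varphi:G\to[0,1]$ such that every Borel
probability measure can be shifted so as to make $\varphi$ almost surely equal
to any prescribed number in $[0,1]$. This property gives both the consistency
and the objectivity of the new estimate.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A consistent estimate may return the same answer for almost every sample, if
``almost every'' is understood in the sense of Christensen's Haar null, or shy,
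sets \cite{Chr}. For example, the sequences with convergent sample means form a
shy subset of ${\bf R}^N$. So the limit of the sample means, given a default
value where it does not exist, takes the default value on a prevalent set. An
estimate is called objective when none of its level sets is shy or prevalent.
We refer to \cite{KKP} for the history and the statistical motivation of this
notion.

The main existence theorem of Kintsurashvili, Kiria and Pantsulaia
(\cite{KKP}, Theorem 6.21) says that this defect can be repaired. In a
non-locally-compact Polish group with an invariant metric, and for a parameter
set of cardinality $2^{\aleph_0}$, a consistent estimate with a prevalent level
set $T^{-1}(\theta_0)$ can be replaced by an objective consistent estimate.

The proof in \cite{KKP} has two separate parts. To keep consistency, the
measure $\mu_{\theta_0}$ is confined to a $\sigma$-compact set by Ulam's
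theorem, and this set is shy by a theorem of Dougherty (\cite{Dou},
Proposition 12). To gain objectivity, one applies the theorem of Solecki
\cite{Sol96}: some closed subset of the group admits a continuous map onto
$2^N$ all of whose fibres contain a translate of every compact set. The parts
are then joined by the ideal property of shy sets. Most of the work lies in the
quoted theorems. Solecki's construction has been adapted to other purposes in
\cite{Sol01,MZ,EV}; we know of no earlier proof of the existence theorem which
avoids his result.

We replace both parts by a single statement: there is a statistic which, after
a suitable shift of the data, almost surely reports any value that we wish. In
${\bf R}^N$ such a statistic can be written down at once.

\begin{ex}\label{ex}
Put $\varphi(x)=\limsup_n\sin\sqrt{|x_n|}$ for $x\in{\bf R}^N$. Let $\nu$ be a
Borel probability measure on ${\bf R}^N$ and let $t\in[-1,1]$. Choose $a_n>0$
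with $\nu(\{x:|x_n|>a_n\})<2^{-n}$, and then $g_n>(na_n)^2$ with
$\sin\sqrt{g_n}=t$. If $|x_n|\le a_n$, then $\sqrt{|g_n+x_n|}$ differs from
$\sqrt{g_n}$ by less than $1/n$. By the Borel--Cantelli lemma,
$\varphi(g+x)=t$ for $\nu$-almost every $x$.
\end{ex}

In a general group the role of $|x_n|$ will be played by the first stage at
which an increasing sequence of finite sets approximates $x$ with the $n$-th
prescribed accuracy. The underlying geometric device is due to Solecki
\cite{Sol96} and is also used in \cite{MZ,EV}: small translations move finite
sets away from one another, and translations of rapidly decreasing sizes can be
multiplied together. Our simplification lies in the statistic and in its almost
sure property, which makes any discussion of compact carriers unnecessary.
Remark \ref{compare} compares the arguments in detail.

The note is arranged as follows. Section 2 recalls the definitions. Section 3
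constructs the statistic. Section 4 deduces the existence theorem and records
two further consequences of the construction.

\section{Auxiliary notions from measure theory and statistics}

Let $G$ be a Polish group with identity $e$. As in \cite{KKP}, an invariant
metric on $G$ is a complete compatible metric $\rho$ with
$\rho(axb,ayb)=\rho(x,y)$ for all $a,b,x,y\in G$. Such a metric satisfies
\begin{equation}\label{sub}
\rho(gx,pq)\le\rho(gx,px)+\rho(px,pq)=\rho(g,p)+\rho(x,q).
\end{equation}
We write $B(r)=\{x:\rho(x,e)<r\}$. Distances to sets and between sets are the
usual infima.

\begin{defn}[\cite{Chr,Myc}; \cite{KKP}, Definitions 6.1 and 6.2]
A Borel set $X\subseteq G$ is \emph{shy} if some Borel probability measure
$\lambda$, called a \emph{testing measure}, satisfies $\lambda(aXb)=0$ for all
$a,b\in G$. It is \emph{prevalent} if its complement is shy, and \emph{Haar
ambivalent} if it has neither property.
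\end{defn}

\begin{defn}[\cite{KKP}, Definitions 6.8 and 6.9]
Let $(\mu_\theta)_{\theta\in\Theta}$ be a family of Borel probability measures
on $G$. A map $T:G\to\Theta$ is a \emph{consistent estimate} if every level set
$T^{-1}(\theta)$ is Borel and has $\mu_\theta$-measure $1$. Such an estimate is
\emph{objective} if all its level sets are Haar ambivalent, and
\emph{subjective} otherwise.
\end{defn}

\begin{rem}\label{basic}
In \cite{KKP} an estimate is required to be measurable for the
$\sigma$-algebra generated by the singletons of $\Theta$. This means exactly
that its level sets are Borel. Note also that, when $\Theta$ has at least two
elements, a consistent estimate with no shy level set is objective, because the
complement of each level set contains another one.
\end{rem}

\section{A construction of a statistic whose value is prescribed by a shift}

\begin{lem}\label{key}
Let $G$ be a non-locally-compact Polish group with an invariant metric $\rho$.
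There is a Borel function $\varphi:G\to[0,1]$ such that, for every Borel
probability measure $\nu$ on $G$ and every $t\in[0,1]$, some $g\in G$ satisfies
\[
\varphi(gx)=t\quad\text{for $\nu$-almost every }x\in G.
\]
\end{lem}

\begin{proof}
{\bf Step 1. The statistic.} Since $\rho$ is complete and $G$ is not locally
compact, no ball is totally bounded. So we can choose positive numbers
$r_0,r_1,\dots$ such that, for $n\ge1$, the ball $B(r_{n-1})$ is not covered by
finitely many open balls of $G$ of radius $6r_n$. In particular,
$6r_n<r_{n-1}$.

Let $(q_m)_{m\ge0}$ be dense in $G$. Let $(k_m,t_m)_{m\ge0}$ list all pairs
consisting of a positive integer and a rational number from $[0,1]$. Starting
with $Q_0=\{e\}$, define increasing finite sets
\[
Q_{m+1}=Q_m\cup Q_mu_mQ_m\cup\{q_m\},
\]
where $u_m\in B(r_{k_m-1})$ is chosen so that
\[
\rho(Q_mu_mQ_m,\,Q_m)\ge6r_{k_m}.
\]
This is possible: since $\rho(aub,c)=\rho(u,a^{-1}cb^{-1})$, the condition
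excludes only finitely many open balls of radius $6r_{k_m}$. Put
\[
h_n(y)=\min\{m\ge0:\rho(y,Q_{m+1})<3r_n\},\qquad
\varphi(y)=\limsup_{n\to\infty}t_{h_n(y)}.
\]
The minimum exists by density. The sets $\{y:h_n(y)\le m\}$ are open, so
$\varphi$ is Borel. Moreover,
\begin{equation}\label{read}
h_n(y)=m\quad\text{whenever}\quad k_m=n\ \text{ and }\
\rho(y,Q_mu_mQ_m)<3r_n,
\end{equation}
because then $\rho(y,Q_{m+1})<3r_n<\rho(y,Q_m)$.

{\bf Step 2. The shift.} Let $\nu$ and $t$ be given. For each $n\ge1$ the sets
$\{x:\rho(x,Q_m)\ge r_n\}$ decrease to the empty set as $m\to\infty$. Hence
there are indices $m_1<m_2<\cdots$ with
\[
k_{m_n}=n,\qquad |t_{m_n}-t|<1/n,\qquad
\nu(\{x:\rho(x,Q_{m_n})\ge r_n\})<2^{-n}.
\]
Put $p_0=e$ and $p_n=u_{m_1}\cdots u_{m_n}$. Since
$Q_{m_n}u_{m_n}\subseteq Q_{m_n+1}\subseteq Q_{m_{n+1}}$, induction gives
$p_{n-1}\in Q_{m_n}$. Since $\rho(p_n,p_{n+1})<r_n$, the sequence $(p_n)$
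converges to some $g\in G$, and $\rho(g,p_n)\le\sum_{j\ge n}r_j<2r_n$.

By the Borel--Cantelli lemma, for $\nu$-almost every $x$ and all $n$ large
enough (depending on $x$) there is $q\in Q_{m_n}$ with $\rho(x,q)<r_n$. Then
\[
p_nq=p_{n-1}u_{m_n}q\in Q_{m_n}u_{m_n}Q_{m_n},
\]
and $\rho(gx,p_nq)<3r_n$ by \eqref{sub}. Thus $h_n(gx)=m_n$ by \eqref{read},
and $\varphi(gx)=\lim_nt_{m_n}=t$.
\end{proof}

\section{On objective consistent estimates in a non-locally-compact Polish
group}

\begin{thm}[\cite{KKP}, Theorem 6.21]\label{main}
Let $G$ be a non-locally-compact Polish group with an invariant metric, and let
$(\mu_\theta)_{\theta\in\Theta}$ be a family of Borel probability measures on
$G$ with $\mathrm{card}(\Theta)=2^{\aleph_0}$. Suppose that this family has a
consistent estimate $T$ such that $T^{-1}(\theta_0)$ is prevalent for some
$\theta_0\in\Theta$. Then it has an objective consistent estimate.
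\end{thm}

\begin{proof}
Identify $\Theta$ with $[0,1]$ by any bijection. Let $\lambda$ be a testing
measure for the shy Borel set $S=G\setminus T^{-1}(\theta_0)$. Take $\varphi$
from Lemma \ref{key}, choose $g_0\in G$ with $\varphi(g_0x)=\theta_0$ for
$\mu_{\theta_0}$-almost every $x$, and put
\[
T_1(x)=\begin{cases}
T(x),&x\in S,\\
\varphi(g_0x),&x\notin S.
\end{cases}
\]
The level sets of $T_1$ are Borel. If $\theta\ne\theta_0$, then
$T_1^{-1}(\theta)\supseteq T^{-1}(\theta)$. Also $\mu_{\theta_0}(S)=0$, so
$T_1=\theta_0$ holds $\mu_{\theta_0}$-almost everywhere by the choice of $g_0$.
Hence $T_1$ is consistent.

Now fix $\theta\in\Theta$ and any Borel probability measure $\nu$ on $G$. Apply
Lemma \ref{key} to the number $\theta$ and the image of $\nu\times\lambda$
under $(x,y)\mapsto xy$, and write the resulting shift as $g_0g$. Then
$\varphi(g_0gxy)=\theta$ for $(\nu\times\lambda)$-almost every $(x,y)$. For
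each $x$ we have $gxy\notin S$ for $\lambda$-almost every $y$, because
$\lambda((gx)^{-1}S)=0$. By Fubini's theorem there is therefore a point $y$
such that $T_1(gxy)=\theta$ for $\nu$-almost every $x$, that is,
\[
\nu\big(g^{-1}\,T_1^{-1}(\theta)\,y^{-1}\big)=1.
\]
So no $\nu$ is a testing measure for $T_1^{-1}(\theta)$. By Remark
\ref{basic}, $T_1$ is objective.
\end{proof}

\begin{rem}\label{compare}
The proof is now complete. Besides elementary facts about metric spaces, it
used only the Borel--Cantelli lemma and Fubini's theorem. The use of the latter
is the familiar convolution argument, going back to \cite{Chr}, by which the
union of two shy sets is shown to be shy. Two changes account for the
shortening.

(i) In Solecki's scheme (see \cite{EV}, Section 3.2, for a detailed account)
one builds, at every scale, an infinite family of mutually distant translates of
finite sets. A compact set is then moved scale by scale, and after each move it
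is approximated anew to determine the next one. Here there is one sequence of
finite sets, each of which is only moved away from itself. The partial products
$p_n$ belong to these sets automatically, so the indices $m_n$ are read
directly from the unshifted measure. No closed domain or continuous map has to
be constructed, since $\varphi$ is given by a formula on all of $G$.

(ii) The upper limit ignores finitely many scales. For this reason one shift
carries the whole mass of a measure into a level set, and not only the mass of
a compact set. The lemma which gives objectivity therefore also takes care of
$\mu_{\theta_0}$. The theorems of Ulam and Dougherty are not reproved: the part
of the argument which needed them has disappeared.
\end{rem}

Lemma \ref{key} also yields Theorems 6.19 and 6.20 of \cite{KKP}. They are the
cases of the following statement in which $\mu$ is the Dirac measure at $e$ or
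has a compact carrier.

\begin{cor}\label{shifts}
Let $G$ be a non-locally-compact Polish group with an invariant metric, and let
$\mu$ be any Borel probability measure on $G$. There is a set
$\Theta\subseteq G$ of cardinality $2^{\aleph_0}$ such that the family of
shifts $\mu_\theta(X)=\mu(\theta^{-1}X)$, $\theta\in\Theta$, has an objective
consistent estimate.
\end{cor}

\begin{proof}
For $t\in[0,1]$ choose $\theta(t)\in G$ with $\varphi(\theta(t)x)=t$ for
$\mu$-almost every $x$. These elements are distinct; let $\Theta$ be the set of
all of them, and put $T(x)=\theta(\varphi(x))$. The level set
$T^{-1}(\theta(t))=\varphi^{-1}(t)$ is Borel, has $\mu_{\theta(t)}$-measure
$1$, and is not shy by Lemma \ref{key}. Now apply Remark \ref{basic}.
\end{proof}

\begin{rem}
The proofs in this section use only the conclusion of Lemma \ref{key}. That
conclusion holds in every Polish group $G$ having a closed non-locally-compact
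subgroup $H$ which admits an invariant metric. Indeed, for a closed subgroup
$H$ of a Polish group $G$ there is a Borel map $s:G\to G$ which is constant on
each coset $xH$ and satisfies $s(x)\in xH$ (\cite{Kec}, Theorem 12.17). Then
$\pi(x)=x\,s(x^{-1})$ is a Borel map from $G$ to $H$ with $\pi(gx)=g\pi(x)$ for
$g\in H$. If $\varphi$ is the statistic for $H$, then $\varphi\circ\pi$ serves
for $G$, as one sees by applying the lemma to the image of $\nu$ under $\pi$.
So Theorem \ref{main} and Corollary \ref{shifts} hold in all such groups. An
example is the group of all permutations of a countably infinite set, which
contains a closed copy of ${\bf Z}^N$.
\end{rem}

We close with a question which this note leaves unanswered.

\begin{prob}
Does the conclusion of Lemma \ref{key} hold in every non-locally-compact Polish
group?
\end{prob}

\end{document}
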